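# Mean-variance problems under different borrowing and saving rates: non-attainment and the cost of stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guan, Shi and Xu solved Markowitz's problem in a Black–Scholes market whose stock return, borrowing rate and saving rate satisfy $\mu>r_2>r_1$. They did so by minimizing the mean square distance of terminal wealth from a constant target, and they named random targets and jumps as open extensions. We show that optimal portfolios can fail to exist in both extensions, and we quantify the failure in the first. For the targets $dS_T^{-\beta}$ we decide existence for all but two borderline exponents. In their market, it fails exactly when $d<0$, the initial wealth exceeds the price of the target, and $\beta$ lies between the two Merton ratios. In that case, consider the portfolios whose terminal wealth moves by at most a small fixed amount in $L^2$ when the Brownian motion is perturbed by independent noise of size $\omega$. We prove that their least excess risk is $\exp(-\Theta(1/\omega))$ as $\omega\to0$. Finally, we consider a market with one upward jump of unbounded size, after which the stock has low volatility and a return between the two rates. There Markowitz's problem has no solution for any mean above the riskless one.

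**Keywords.** Mean-variance portfolio selection; different borrowing and saving rates; free boundary; Tanaka's equation; noise sensitivity

**Mathematics Subject Classification.** 35R35; 60H10; 91G10; 93E20.

## 1 Introduction

In the theory founded by Markowitz [14], the existence of an efficient portfolio is usually the easy part: one projects a target onto a closed convex set of terminal wealths. In continuous time, Zhou and Li [21] computed the solution by linear-quadratic control, and Hu and Zhou [11] allowed random coefficients and cone constraints. Ji, Jin and Shi [12] treated a nonlinear wealth equation in which long and short positions earn different premiums. Random targets lead to mean-variance hedging, which is surveyed by Schweizer [16].

A gap between the borrowing and saving rates also makes the wealth equation nonlinear. Pricing in such a market was studied by Bergman [6] and by El Karoui, Peng and Quenez [8]. Markowitz's problem was considered by Fu, Lari-Lavassani and Li [9] and solved by Guan, Shi and Xu [10]. They assume $\mu>r_2>r_1$ and a constant target that saving alone cannot reach. They find an optimal feedback with a borrowing region, an all-in-stock region and a saving region. Their concluding remarks ask for an extension to jumps, and for a piecewise linear-quadratic theory that would cover stochastic targets.

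This paper establishes three limits on such extensions.

1. For the targets $dS_T^{-\beta}$, we determine when an optimal portfolio exists, except when $\beta$ equals one of the Merton ratios $a_i=(\mu-r_i)/\sigma^2$. Existence can fail in the market of [10], however small the gap. Failure requires $a_2<\beta<a_1$ and an initial wealth above the price of the target.
2. When existence fails, portfolios that are stable under noise of size $\omega$ have excess risk at least $e^{-C/\omega}$. We also construct stable portfolios with excess risk at most $e^{-c/\omega}$. This two-sided estimate is our main result.
3. We exhibit markets with a single jump in which no risky point of the efficient frontier is attained. In these examples the stock return lies between the two rates after the jump.

The mechanism is as follows. Above the price of the target, the problem is not convex. The dual equation still has a classical solution, but a single switching curve takes the place of the all-in-stock region. If $a_2<\beta<a_1$, the volatility of the dual state has opposite signs on the two sides of this curve. The closed-loop equation is then Barlow's version [3] of Tanaka's equation, with a drift and a moving interface.

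Equations without strong solutions have appeared in control problems before; see Beneš, Karatzas and Rishel [4], Wang and Zhang [19, Example 5.5], and Cox and Robinson [7]. Those results are qualitative. Comparing two copies of a process driven by highly correlated noises is an idea of Tsirelson [18], and the nonclassical noise behind Tanaka's equation was studied by Warren [20]. Our measure of stability is the Gaussian form of the noise sensitivity of Benjamini, Kalai and Schramm [5]. We are not aware of an earlier two-sided estimate of the loss that such stability forces in a control problem.

Section 2 sets up the model, and Section 3 states the results. Section 4 derives the dual problem and its free boundary. Section 5 proves the two-sided estimate, and Section 6 treats the jump. Section 7 concludes. The PDE estimates are proved in the Appendix.

## 2 Model Formulation

Let $W$ be a Brownian motion on $[0,T]$ with its augmented filtration $\{\mathcal F_t\}$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb P)$. The stock satisfies $\mathrm dS=S(\mu\,\mathrm dt+\sigma\,\mathrm dW)$ with $S_0=1$. We assume only that $\sigma>0$ and $r_1<r_2$. Thus the ratios $a_i=(\mu-r_i)/\sigma^2$ satisfy $a_2<a_1$, and the market of [10] is the case $a_2>0$.

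A portfolio is a progressively measurable process $\pi$ with $\mathbb E\int_0^T\pi_t^2\,\mathrm dt<\infty$. Its wealth solves
$$
\mathrm dX=\big[r_1(X-\pi)^+-r_2(X-\pi)^-+\mu\pi\big]\mathrm dt+\sigma\pi\,\mathrm dW,\qquad X_0=x. \tag{2.1}
$$
For a target $\xi\in L^2(\mathcal F_T)$, consider the problem
$$
V=\inf_\pi\mathbb E(X_T-\xi)^2. \tag{2.2}
$$
The *excess risk* of $\pi$ is $\mathcal R(\pi)=\mathbb E(X_T-\xi)^2-V$.

For a progressively measurable process $a$ with values in $[a_2,a_1]$, let
$$
\mathrm dH_t=-H_t\big[(\mu-\sigma^2a_t)\,\mathrm dt+\sigma a_t\,\mathrm dW_t\big],\qquad H_0=1.
$$
Let $\mathcal H$ be the set of the terminal values $H=H_T$. By [8], every $\eta\in L^2(\mathcal F_T)$ is the terminal wealth of exactly one pair $(x,\pi)$, and this $x$ is the price
$$
\mathcal P(\eta)=\max_{H\in\mathcal H}\mathbb E[H\eta]. \tag{2.3}
$$
The price is convex, increasing and Lipschitz on $L^2$. Also, $\mathcal P(\eta+kS_T)=\mathcal P(\eta)+k$ for every constant $k$.

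To measure stability, take a Brownian motion $W^\perp$ independent of $W$ and put
$$
\widetilde W=W\cos\omega+W^\perp\sin\omega,\qquad 0<\omega\le1.
$$
A tilde on a functional of $W$ means that it is evaluated at $\widetilde W$. So $\widetilde X_T$ is the outcome of the same trading rule on a perturbed price path with the same law. The *sensitivity* of $\pi$ is $\mathcal S_\omega(\pi)=\|X_T-\widetilde X_T\|$. If $X_T^{(j)}$ is the $j$th Wiener chaos component of $X_T$, Mehler's formula gives
$$
\mathcal S_\omega(\pi)^2=2\sum_{j\ge1}(1-\cos^j\omega)\,\|X_T^{(j)}\|^2. \tag{2.4}
$$
In particular, $\mathcal S_\omega(\pi)\to0$ as $\omega\to0$ for each fixed $\pi$.

The letters $c,C$ denote positive constants that depend only on the market, $T$, $x$ and $\xi$.

## 3 Main Results

For the power target $\xi=dS_T^{-\beta}$ with $d,\beta\in\mathbb R$, the decisive condition is
$$
a_2<\beta<a_1,\qquad d(1+\beta)(2+a_1+a_2)<0,\qquad x>\mathcal P(\xi). \tag{N}
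$$

**Theorem 3.1 (Existence of optimal portfolios).**

(i) *If $\xi\in L^2(\mathcal F_T)$ and $x\le\mathcal P(\xi)$, then (2.2) has a unique optimal portfolio, and it satisfies $X_T\le\xi$.*

(ii) *Let $\xi=dS_T^{-\beta}$ with $\beta\notin\{a_1,a_2\}$. Then (2.2) has no optimal portfolio if and only if (N) holds.*

*Proof.* See Section 4.3. ∎

**Remark 3.2.** If $\mu>r_2>r_1$, then (N) holds whenever $a_2<\beta<a_1$, $d<0$ and $x\ge0$. Adding one share to both the target and the endowment does not change the problem. Hence an investor with $x=1$ has no best way to track $S_T-\epsilon S_T^{-\beta}$, for any $\epsilon>0$. Independent randomization does not help, since conditioning on the randomizing variable would produce an optimal portfolio.

**Theorem 3.3 (Cost of stability).** *Let $\xi=dS_T^{-\beta}$ and assume (N). There are constants $\kappa_0,\omega_0,C_1,C_2>0$ with the following properties.*

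(i) *If $\omega\le\omega_0$ and $\mathcal S_\omega(\pi)\le\kappa_0$, then $\mathcal R(\pi)>e^{-C_1/\omega}$.*

(ii) *For every $\varepsilon\in(0,1/2)$ there is a portfolio with $\mathcal R(\pi)\le\varepsilon$ and*
$$
\mathcal S_\omega(\pi)\le C_2\big(\omega\ln(1/\varepsilon)\big)^{1/4}\quad\text{for all }\omega\in(0,1].
$$

*Consequently, for each $\kappa\in(0,\kappa_0]$ and all sufficiently small $\omega$,*
$$
e^{-C_1/\omega}\le\inf\{\mathcal R(\pi):\mathcal S_\omega(\pi)\le\kappa\}\le e^{-(\kappa/C_2)^4/\omega}.
$$

*Proof.* See Section 5. ∎

When an optimal portfolio exists, the same infimum is zero for all small $\omega$.

**Remark 3.4.** By (2.4), part (i) forces every portfolio with small excess risk $\varepsilon$ to carry a fixed amount of variance in chaoses of order at least $c\ln^2(1/\varepsilon)$. Part (ii) shows that this order is the right one.

We now turn to Markowitz's problem itself. Let $\tau$ be exponentially distributed with rate $\lambda>0$. Let $J>0$ have finite variance and a law with support $[0,\infty)$. Assume that $W,\tau,J$ are independent.

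Up to time $\tau$ the stock has parameters $(\mu_0,\sigma_0)$ with $\sigma_0>0$. At $\tau$ it is multiplied by $1+J$, and afterwards it has parameters $(\mu,\sigma)$. Thus the wealth jumps by $\pi_\tau J$. Portfolios are square integrable and predictable for the augmented filtration of $W$ and $J\mathbf 1_{\{\tau\le t\}}$. Price shocks at regime switches are studied, without a gap in the rates, by Shi and Xu [17].

**Theorem 3.5 (An unattained frontier).** *In this market, assume*
$$
\mu_0>r_2>\mu>r_1,\qquad r_1+r_2-2\mu>2\sigma^2. \tag{3.1}
$$
*For every $x>0$ and every $M>xe^{r_1T}$, there are portfolios with $\mathbb EX_T=M$, but none of them has minimal variance.*

*Proof.* See Section 6. ∎

For example, (3.1) holds for $r_1=0.02$, $r_2=0.08$, $\mu_0=0.15$, $\mu=0.03$ and $\sigma=0.1$.

## 4 Related Dual Problem

### 4.1 Duality above the price of the target

Let $x>\mathcal P(\xi)$, and define
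$$
\mathcal J(y,H)=\mathbb E[2yH\xi+y^2H^2],\qquad \Lambda(y)=\sup_{H\in\mathcal H}\mathcal J(y,H).
$$
We have $cy^2-Cy\le\Lambda(y)\le2y\mathcal P(\xi)+Cy^2$. Hence $2xy-\Lambda(y)$ has a maximizer $y>0$, which we fix. Put
$$
\delta(H)=\Lambda(y)-\mathcal J(y,H).
$$
This quantity is nonnegative and bounded.

**Lemma 4.1.** *Suppose that $\Lambda\in C^2(0,\infty)$.*

(a) *For every portfolio there is $H\in\mathcal H$ with $\mathcal R(\pi)=\|X_T-\xi-yH\|^2+\delta(H)$.*

(b) *For every $H\in\mathcal H$ there are a portfolio and a constant $k$ such that $X_T=\xi+yH+kS_T$ and $|k|+\mathcal R(\pi)\le C\sqrt{\delta(H)}$.*

*In particular, an optimal portfolio exists if and only if $\delta$ vanishes somewhere on $\mathcal H$.*

*Proof.* Put $V_*=2xy-\Lambda(y)$. Given $\pi$, use (2.3) to choose $H$ with $\mathbb E[HX_T]=x$. Expanding the square gives
$$
\|X_T-\xi\|^2=V_*+\|X_T-\xi-yH\|^2+\delta(H). \tag{4.1}
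$$

Conversely, given $H$, let $\eta=\xi+yH$. Since $\Lambda'(y)=2x$, for $|h|\le y/2$ we have
$$
\mathcal J(y,H)+2h\,\mathbb E[H\eta]\le\Lambda(y+h)\le\Lambda(y)+2xh+Ch^2.
$$
Therefore $|\mathbb E[H\eta]-x|\le C\sqrt{\delta(H)}$. For any $H^1\in\mathcal H$, convexity gives
$$
2y\,\mathbb E[(H^1-H)\eta]\le\mathcal J(y,H^1)-\mathcal J(y,H)\le\delta(H).
$$
So $k=x-\mathcal P(\eta)$ satisfies $|k|\le C\sqrt{\delta(H)}$, and $X_T=\eta+kS_T$ has price $x$. Finally,
$$
y^2\|H\|^2=V_*+2y(\mathbb E[H\eta]-x)+\delta(H),
$$
so $\|X_T-\xi\|^2\le V_*+C\sqrt{\delta(H)}$. Since $\inf\delta=0$, this and (4.1) give $V=V_*$ and both claims. ∎

### 4.2 The free boundary

From here through Section 5, $\xi=dS_T^{-\beta}$ unless stated otherwise. Let
$$
N_t=\exp\big\{-\sigma\beta W_t-(\mu-\sigma^2\beta+\tfrac12\sigma^2\beta^2)t\big\}.
$$
Then $\xi=\hat dN_T$ for a constant $\hat d$ of the same sign as $d$. Set
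$$
K_t=yH_t/N_t,\qquad \nu_t=\sigma(a_t-\beta),\qquad \nu_i=\sigma(a_i-\beta),\qquad B_t=\sigma(1-\beta)t-W_t.
$$
Itô's formula gives
$$
\mathrm dK=\nu K\,\mathrm dB,\qquad K_0=y,\qquad \nu_t\in[\nu_2,\nu_1]. \tag{4.2}
$$
Let $\mathbb Q$ be the equivalent measure under which $B$ is a Brownian motion. Let $\mathbb M$ have density proportional to $N_T^2$ with respect to $\mathbb P$. Under $\mathbb M$, the process $B$ has drift $m=\sigma(1+\beta)$, and
$$
\mathcal J(y,H)=\|N_T\|^2\,\mathbb E^{\mathbb M}[K_T^2+2\hat dK_T].
$$
The densities between $\mathbb P,\mathbb Q,\mathbb M$ have moments of every order. So do $\sup_tK_t$ and $\sup_tK_t^{-1}$, uniformly in the control $\nu$.

Suppose first that $d(1+\beta)(2+a_1+a_2)\ge0$. Since $\nu_1+\nu_2+2m=\sigma(2+a_1+a_2)$, one endpoint of $[\nu_2,\nu_1]$ maximizes both $\nu^2+2m\nu$ and $m\hat d\nu$. This constant control maximizes both $\mathbb E^{\mathbb M}K_T^2$ and $\hat d\,\mathbb E^{\mathbb M}K_T$, for every initial value. Hence $\Lambda$ is quadratic, and Lemma 4.1 gives an optimal portfolio.

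For the rest of this subsection, assume
$$
d(1+\beta)(2+a_1+a_2)<0,\qquad \nu_1\nu_2\ne0. \tag{4.3}
$$
Let $(\nu_+,\nu_-)=(\nu_1,\nu_2)$ if $2+a_1+a_2>0$, and $(\nu_+,\nu_-)=(\nu_2,\nu_1)$ otherwise. Define
$$
L_\nu f=\tfrac12\nu^2(f_{zz}+f_z)+m\nu(f_z+f),\qquad L_\pm=L_{\nu_\pm}.
$$
The dual equation is
$$
f_s=\max\{L_+f,L_-f\}\ \text{ in }\mathbb R\times(0,T],\qquad f(z,0)=e^z+2\hat d. \tag{4.4}
$$

**Proposition 4.2.** *Under (4.3), equation (4.4) has a solution $f\in C^{2,1}(\mathbb R\times[0,T])$ with $|f|+|f_z|+|f_{zz}|\le C(1+e^z)$. The function $g=(L_+-L_-)f$ is locally Lipschitz in $z$, with $ce^z\le g_z\le Ce^z$. For each $t$, the function $g(\cdot,T-t)$ has exactly one zero $\gamma(t)$. The curve $\gamma$ is absolutely continuous on $[0,T]$, and*
$$
|\dot\gamma(t)|\le C(T-t)^{-1/2}.
$$

*Proof.* See the Appendix. ∎

Put $Z_t=\ln K_t-\gamma(t)$, so that
$$
\mathrm dZ=\nu\,\mathrm dB-(\tfrac12\nu^2+\dot\gamma)\,\mathrm dt. \tag{4.5}
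$$
Let $n(z)=\nu_+$ for $z>0$ and $n(z)=\nu_-$ for $z\le0$.

**Lemma 4.3.** *Under (4.3), we have $\Lambda\in C^2(0,\infty)$ and $f_{zz}+f_z\ge ce^z$. Moreover, with $f$ and $g$ evaluated at $(\ln K_t,T-t)$,*
$$
\delta(H)=\|N_T\|^2\,\mathbb E^{\mathbb M}\!\int_0^T\!K\Big[\tfrac12(\nu_1-\nu)(\nu-\nu_2)(f_{zz}+f_z)+\frac{|\nu-n(Z)|}{\nu_1-\nu_2}\,|g|\Big]\mathrm dt. \tag{4.6}
$$

*Proof.* For any initial value $y>0$, Itô's formula gives
$$
\mathbb E^{\mathbb M}[K_T^2+2\hat dK_T]=yf(\ln y,T)-\mathbb E^{\mathbb M}\int_0^TK\,(L_{n(Z)}f-L_\nu f)\,\mathrm dt. \tag{4.7}
$$
Compare the quadratic $\nu\mapsto L_\nu f$ with its chord over $[\nu_2,\nu_1]$. This shows that $L_{n(Z)}f-L_\nu f$ equals the bracket in (4.6).

For controls with values in $\{\nu_1,\nu_2\}$, the bracket is $|g|\mathbf 1_{\{\nu\ne n(Z)\}}\ge0$. Take $\nu_t=n(Z_{t_j})$ on the cells $[t_j,t_{j+1})$ of a partition. The bracket is then at most the absolute increment of $g(\ln K_t,T-t)$ since $t_j$. By continuity and the moment bounds, the last term of (4.7) tends to zero with the mesh.

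Thus $yf(\ln y,T)$ is the supremum of the left side of (4.7) over two-valued controls. For each control, that side is a quadratic in $y$ with leading coefficient at least $e^{-m^2T}$. The same argument applies to every horizon $s\le T$. Hence $\partial_y^2[yf(\ln y,s)]\ge c$, which is the stated bound on $f_{zz}+f_z$.

The bracket is therefore nonnegative for all controls. It follows that $\Lambda(y)=\|N_T\|^2yf(\ln y,T)$, and (4.7) gives (4.6). ∎

### 4.3 Proof of Theorem 3.1

For (i), let $\eta$ be the projection of $\xi\in L^2$ onto the closed convex set $\{\mathcal P\le x\}$. Since $\mathcal P$ is continuous and $\mathcal P(\xi)\ge x$, we have $\mathcal P(\eta)=x$. So $\eta$ is the unique optimal terminal wealth. The variable $\eta\wedge\xi$ lies in the same set and is at least as close to $\xi$. Hence $\eta\le\xi$.

For (ii), part (i) and Section 4.2 leave only the case where $x>\mathcal P(\xi)$ and (4.3) holds.

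If $\beta\notin[a_2,a_1]$, then $\nu_+$ and $\nu_-$ have the same sign. The Nakao–Le Gall theorem [15, Theorem IX.3.5] gives pathwise uniqueness for scalar equations with bounded measurable drift whose diffusion coefficient is of bounded variation, of one sign and bounded away from zero. It applies to (4.5) with $\nu=n(Z)$ on each $[0,T']$ with $T'<T$. Weak existence follows from a time change and Girsanov's theorem, so the solution is strong. For this control $\delta(H)=0$ by (4.6), and Lemma 4.1 gives an optimal portfolio.

If $a_2<\beta<a_1$, then (N) holds. Every portfolio satisfies $\mathcal S_\omega(\pi)\le\kappa_0$ for small $\omega$, so $\mathcal R(\pi)>0$ by Theorem 3.3(i). ∎

## 5 Proof of Theorem 3.3

Assume (N), so that $\nu_2<0<\nu_1$. Put $\rho=\cos\omega\ge1/2$. Extend $\mathbb Q$ by giving $W^\perp$ the drift $\sigma(1-\beta)\tan(\omega/2)$. Then $B$ and $\widetilde B$ are $\mathbb Q$-Brownian motions with correlation $\rho$. The moment bounds of Section 4.2 hold uniformly in $\omega$.

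The variables $N_T-\widetilde N_T$ and $S_T-\widetilde S_T$ are $O(\omega)$ in every $L^q$. Hence
$$
\big\|(\xi+yH)-(\widetilde\xi+y\widetilde H)-N_T(K_T-\widetilde K_T)\big\|\le C\omega. \tag{5.1}
$$
Also, $|Z_T-\widetilde Z_T|\le|K_T-\widetilde K_T|/(K_T\wedge\widetilde K_T)$. The Cauchy–Schwarz inequality and the moment bounds therefore give
$$
c\,\mathbb E^{\mathbb Q}|Z_T-\widetilde Z_T|^2\le\|N_T(K_T-\widetilde K_T)\|\le C\big(\mathbb E^{\mathbb Q}|K_T-\widetilde K_T|\big)^{1/4}. \tag{5.2}
$$
In the rest of this section, $\mathbb E$ stands for $\mathbb E^{\mathbb Q}$.

### 5.1 The lower bound

We first show that a nearly optimal control nearly follows the feedback $n$ and reaches the free boundary.

**Lemma 5.1.** *Let $\vartheta$ be the first zero of $Z$. If $\delta(H)\le\varepsilon$ and $\varepsilon$ is small enough, then for all $b\ge0$,*
$$
\mathbb E\int_0^T\mathbf 1_{\{|Z|\le b\}}\mathrm dt\le C(b+\sqrt\varepsilon),\qquad
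\mathbb E\int_0^T|\nu-n(Z)|\,\mathrm dt\le C\varepsilon^{1/4},\qquad
\mathbb Q(\vartheta\le T/2)\ge c.
$$

*Proof.* By Proposition 4.2, $|g|\ge c(|Z|\wedge1)$. Use the Cauchy–Schwarz inequality to remove the density and the powers of $K$ from (4.6). This gives
$$
\mathbb E\int_0^T\big[(\nu_1-\nu)(\nu-\nu_2)+|\nu-n(Z)|(|Z|\wedge1)\big]\mathrm dt\le C\sqrt\varepsilon. \tag{5.3}
$$
The finite variation part of (4.5) has total variation at most $C$. By Tanaka's formula, the expected local times of $Z$ are bounded, so $\mathbb E\int_0^T\nu^2\mathbf 1_{\{|Z|\le b\}}\mathrm dt\le Cb$. On $[\nu_2,\nu_1]$ we also have
$$
\nu^2+(\nu_1-\nu)(\nu-\nu_2)\ge\nu_0^2:=\min(\nu_1^2,\nu_2^2), \tag{5.4}
$$
because the left side is affine. This proves the first estimate. The second follows from the first and (5.3) by splitting at $|Z|=\varepsilon^{1/4}$.

By (5.3) and (5.4), $\int_0^{T/2}\nu^2\mathrm dt\ge\nu_0^2T/4$ outside an event of probability $C\sqrt\varepsilon$. In the clock $\int\nu^2\mathrm dt$, the process $\ln K$ is a Brownian motion with drift $-1/2$. With a fixed positive probability, that motion visits both $\max\gamma+1$ and $\min\gamma-1$ before time $\nu_0^2T/4$. This proves the third estimate. ∎

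The key tool is a test function that vanishes on both axes, is comparable to a power of $|z|$ on the diagonal, and is nearly a martingale along $(Z,\widetilde Z)$.

Let $\alpha=\arccos(-\rho)$ and $p=1+\omega/\alpha$. Then $\sin p\alpha=0$ and $1+\omega/4\le p\le3/2$. Parametrize the quadrant $u,v\ge0$ by
$$
u=r\sin\theta,\qquad v=r\sin(\alpha-\theta),\qquad 0\le\theta\le\alpha,
$$
and define
$$
\psi(u,v)=r^p\sin p\theta.
$$
In the coordinates $(r\cos\theta,r\sin\theta)=((v-\rho u)/\sin\omega,\,u)$, the operator $\Delta_\rho=\partial_u^2+2\rho\,\partial_u\partial_v+\partial_v^2$ is the Laplacian. Hence $\Delta_\rho\psi=0$. The function $\psi$ is symmetric and vanishes on the axes. Moreover,
$$
\max(u,v)\le r\le\frac{u+v}{\sin\omega},\qquad \psi(u,u)\ge u^p,\qquad \psi_v=pr^{p-1}\frac{\sin((p-1)\theta)}{\sin\omega}.
$$
Since $0\le(p-1)\theta\le\omega$ and $(\sin\omega)^{1-p}$ is bounded, we obtain a bound that is uniform in $\omega$:
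$$
|\nabla\psi|\le C(1+u+v). \tag{5.5}
$$

Fix a smooth cutoff $\zeta$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. For $0<l<1$, put $\psi^l=\zeta(r/l)\psi$. With derivatives taken in $(u,v)$,
$$
\begin{aligned}
|\psi^l-\psi|&\le Cl^p, & |\nabla(\psi^l-\psi)|&\le C\omega^{-1}\mathbf 1_{\{r\le2l\}},\\
|\Delta_\rho\psi^l|&\le Cl^{p-2}\mathbf 1_{\{r\le2l\}},\qquad & |\nabla^2\psi^l|&\le C\omega^{-2}l^{p-2}.
\end{aligned}\tag{5.6}
$$
The test function is
$$
\phi(z,\tilde z)=n(z)\,n(\tilde z)\,\psi^l\big(|z/n(z)|,\,|\tilde z/n(\tilde z)|\big).
$$
Because $\nu_+\nu_-<0$, the derivative of $|z/n(z)|$ is $\operatorname{sgn}(\nu_+)/n(z)$ on both half-lines. Hence $\phi_z=\operatorname{sgn}(\nu_+)\,n(\tilde z)\,\psi^l_u$. This is continuous across $z=0$, and it vanishes on $\tilde z=0$. The same holds for $\phi_{\tilde z}$ with the roles exchanged, so $\phi\in C^{1,1}(\mathbb R^2)$. Off the axes,
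$$
n(z)^2\phi_{zz}+2\rho\,n(z)n(\tilde z)\phi_{z\tilde z}+n(\tilde z)^2\phi_{\tilde z\tilde z}=n(z)n(\tilde z)\,\Delta_\rho\psi^l. \tag{5.7}
$$

**Lemma 5.2.** *There is $C_1>0$ such that, for all small $\omega$, the bound $\delta(H)\le e^{-C_1/\omega}$ implies $\mathbb E|Z_T-\widetilde Z_T|^2\ge c$.*

*Proof.* Put $\varepsilon=e^{-C_1/\omega}$, $l=\varepsilon^{1/8}$ and $A=\{\vartheta\le T/2\}$. Let $\vartheta_h=(\vartheta\wedge T/2)+h$, where $0<h\le T/4$. The constants $c,C$ below do not depend on $h$, $C_1$ or $\omega$. The terms $o(1)$ refer to $\omega\to0$ with $h,C_1$ fixed, and they are uniform in the control.

On $A$, apply Itô's formula to $\phi(Z,\widetilde Z)$ over $[\vartheta,\vartheta_h]$. The initial value is zero because $Z_\vartheta=0$. The drifts in (4.5) are bounded on $[0,3T/4]$. Since $r\le2l$ implies $|Z|\le Cl$, Lemma 5.1 and (5.5)–(5.7) bound the expected contributions as follows.

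- The first-order terms contribute at most $Ch+C\omega^{-1}l$.
- The second-order terms, with $\nu,\tilde\nu$ replaced by $n(Z),n(\widetilde Z)$, contribute at most $Cl^{p-1}\le Ce^{-C_1/32}$.
- The error in this replacement is at most $C\omega^{-2}l^{p-2}\varepsilon^{1/4}\le C\omega^{-2}l$.

To justify the formula, mollify $\phi$. The second derivatives converge boundedly off the axes. The expected time on the axes is at most $C\sqrt\varepsilon$, so its contribution is covered by the last bound. We conclude that
$$
\mathbb E\big[\mathbf 1_A\phi(Z_{\vartheta_h},\widetilde Z_{\vartheta_h})\big]\le Ch+Ce^{-C_1/32}+o(1). \tag{5.8}
$$

In the other direction, (5.5), (5.6) and $\psi(u,u)\ge u^p$ give
$$
\phi(z,\tilde z)\ge c|z|^p-Cl-C(1+|z|+|\tilde z|)\,|z-\tilde z|. \tag{5.9}
$$
Conditionally on $A$, the integral $\int_\vartheta^{\vartheta_h}n(Z)\,\mathrm dB$ has second moment at least $ch$ and fourth moment at most $Ch^2$. Its first absolute moment is therefore at least $c\sqrt h$. By Lemma 5.1,
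$$
\mathbb E[\mathbf 1_A|Z_{\vartheta_h}|]\ge c\sqrt h-Ch-C\varepsilon^{1/8}.
$$
For small $h$, Jensen's inequality and $p\le3/2$ now give $\mathbb E[\mathbf 1_A|Z_{\vartheta_h}|^p]\ge ch^{3/4}-o(1)$. Write $D=Z-\widetilde Z$. Combining (5.8) and (5.9), we get
$$
ch^{3/4}\le Ch+Ce^{-C_1/32}+C\big(\mathbb ED_{\vartheta_h}^2\big)^{1/2}+o(1).
$$
Choose $h$ small, then $C_1$ large, and then $\omega$ small. This bounds $\mathbb ED_{\vartheta_h}^2$ below by a positive constant.

Finally, the drift of $D$ is at most $C|\nu-\tilde\nu|$ in absolute value, while $\mathrm d\langle D\rangle\ge\rho(\nu-\tilde\nu)^2\mathrm dt$. So the drift of $D^2$ is at least $-CD^2$, and $e^{Ct}D_t^2$ is a submartingale. This carries the bound to time $T$. ∎

To prove Theorem 3.3(i), suppose that $\mathcal R(\pi)\le\varepsilon=e^{-C_1/\omega}$. Lemma 4.1(a) provides $H$ with $\delta(H)\le\varepsilon$ and $\|X_T-\xi-yH\|\le\sqrt\varepsilon$. By Lemma 5.2, (5.1) and (5.2),
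$$
\mathcal S_\omega(\pi)\ge c-C\omega-2\sqrt\varepsilon.
$$
For small $\omega$, this exceeds $\kappa_0=c/2$. ∎

### 5.2 A matching construction

We use a feedback that is Lipschitz in the state. Such a feedback must vanish somewhere between its values $\nu_-$ and $\nu_+$. To keep the state from being trapped there, we move this zero back and forth.

Put $\Gamma=e^\gamma$ and $Y=K-\Gamma$. Let $\varphi$ equal $\nu_-$ on $(-\infty,-1]$ and $\nu_+$ on $[1,\infty)$, and let it be affine in between. For small $l>0$, define
$$
\nu_t=\varphi\Big(\frac{Y_t}{l}-2(-1)^{\lfloor t/l^2\rfloor}\Big). \tag{5.10}
$$
The coefficient in (4.2) is then locally Lipschitz with linear growth, so there is a strong solution. The transition zone of the feedback alternates between $[l,3l]$ and $[-3l,-l]$. Whenever $|Y|>3l$, we have $\nu=n(Z)$. Let $R=(Y^2+l^2)^{1/2}$.

**Lemma 5.3.** *For the control (5.10) and small $l$,*
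$$
\mathbb E\int_0^T\mathbf 1_{\{|Y|\le3l\}}\mathrm dt\le Cl,\qquad \mathbb E\int_0^T\frac{1+K^2}{R}\,\mathrm dt\le C\ln(1/l).
$$

*Proof.* Since $\Gamma$ has bounded variation, the expected local times of $Y$ are bounded.

Fix $t\le T-l$ and suppose that $|Y_t|\le3l$. Let $\varsigma$ be the first time after $t$ at which $|Y-Y_t|=l/2$, capped at $t+2l^2$. Over this period $\Gamma$ moves by at most $Cl^{3/2}\le l/4$.

If $\varsigma<t+2l^2$, then $|K_\varsigma-K_t|\ge l/4$. Otherwise $Y$ stays in an interval of length $l$, which misses one of the two transition zones. Then $\nu\in\{\nu_+,\nu_-\}$ during a total time of at least $l^2$, and $\langle K\rangle_\varsigma-\langle K\rangle_t\ge cl^2$.

In both cases $(K_\varsigma-K_t)^2+\langle K\rangle_\varsigma-\langle K\rangle_t\ge cl^2$. The Itô isometry gives
$$
cl^2\,\mathbb Q(|Y_t|\le3l)\le\mathbb E\int_t^{t+2l^2}\mathbf 1_{\{|Y|\le4l\}}\,\mathrm d\langle Y\rangle.
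$$
Integrating over $t\le T-l$ and using the local time bound proves the first estimate.

For the second, the regions $\{|Y|\le3l\}$ and $\{|Y|\ge\frac12\min\Gamma\}$ contribute at most $C$. Between them $K$ is bounded and $\mathrm d\langle Y\rangle\ge c\,\mathrm dt$. The occupation formula bounds the contribution of this last region by $C\ln(1/l)$. ∎

**Lemma 5.4.** *For the control (5.10) and small $l$, we have $\mathbb E|K_T-\widetilde K_T|\le C\omega\ln(1/l)$.*

*Proof.* Now write $D=K-\widetilde K=Y-\widetilde Y$. We claim that
$$
|\nu-\tilde\nu|\le C|D|/R.
$$
If $|Y|\le6l$, this is the Lipschitz bound for (5.10). If $|Y|>6l$, then $\nu\ne\tilde\nu$ forces $|D|\ge|Y|/2$, and the claim again follows.

Consequently, $|\nu K-\tilde\nu\widetilde K|\le C(1+K)|D|/R$. With $F=(D^2+\omega^2R^2)^{1/2}$, we obtain
$$
\frac{\mathrm d\langle D\rangle}{\mathrm dt}=(\tilde\nu\widetilde K-\rho\nu K)^2+\nu^2K^2\sin^2\omega\le C(1+K^2)\frac{F^2}{R^2}.
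$$
As a function of $(D,Y)$, $F$ is smooth and convex, and
$$
F_{DD}=\omega^2R^2/F^3,\qquad F_{YY}\le\omega^2/F,\qquad |F_Y|\le\omega.
$$
By convexity, the mixed term in Itô's formula is at most the sum of the two diagonal terms. Since $F\ge\omega R$, the drift of $F$ is at most
$$
C\omega\,\frac{1+K^2}{R}+\omega|\dot\Gamma|.
$$
We have $F_0\le C\omega$ and $|D_T|\le F_T$, so Lemma 5.3 completes the proof. ∎

For the control (5.10), the integrand in (4.6) vanishes when $|Y|>3l$ and is bounded otherwise. Lemma 5.3 and the Cauchy–Schwarz inequality give $\delta(H)\le C\sqrt l$. The portfolio of Lemma 4.1(b) thus has $\mathcal R(\pi)\le Cl^{1/4}$. By (5.1), (5.2) and Lemma 5.4,
$$
\mathcal S_\omega(\pi)\le C\omega+C\big(\omega\ln(1/l)\big)^{1/4}.
$$
Taking $l=c\varepsilon^4$ proves Theorem 3.3(ii). The last assertion of the theorem follows from (i) and from (ii) with $\varepsilon=e^{-(\kappa/C_2)^4/\omega}$. ∎

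## 6 Proof of Theorem 3.5

Expectations are again taken under $\mathbb P$.

**Step 1: a perturbation.** Let $I=(T-h,T]$ and $\hat\pi_t=\mathbf 1_{\{t\in I,\ t\le\tau\}}$. Adding $\epsilon\hat\pi$ to a portfolio, with $\epsilon>0$, changes its terminal wealth by $\epsilon\Delta$, where
$$
\Delta=\int_I\hat\pi_t(\mu_0-\varrho_t)\,\mathrm dt+\sigma_0\int_I\hat\pi_t\,\mathrm dW_t+J\mathbf 1_{\{\tau\in I\}}+O_{L^2}(h^{3/2}). \tag{6.1}
$$
Here $\varrho_t\in[r_1,r_2]$ is a difference quotient of the interest term in (2.1). The remainder is the interest on the running difference, whose norm is at most $C\sqrt h$ by Gronwall's lemma. These bounds are uniform in $\epsilon$ and in the portfolio.

For small $h$ we have $\mathbb E\Delta\ge ch$. So there are portfolios with arbitrarily large mean. The zero portfolio has mean $xe^{r_1T}<M$.

**Step 2: a Lagrange multiplier.** The problem is not convex, so we construct the multiplier directly. Let $\pi^0,\pi^1$ have means $M_0<M<M_1$ and second moments $s_0,s_1$. For $q\in[0,1]$, let $A_q$ be the event that $W_h$ lies below its $q$-quantile. Hold no stock until time $h$, and then use $\pi^1$ on $A_q$ and $\pi^0$ on its complement.

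Deleting the investment on $[0,h]$ changes each terminal wealth by $o(1)$ in $L^2$ as $h\to0$. For integrable $U$, Blumenthal's zero-one law gives
$$
\sup_q\big|\mathbb E[U\mathbf 1_{A_q}]-q\,\mathbb EU\big|\le\mathbb E\big|\mathbb E[U\mid\mathcal F^W_h]-\mathbb EU\big|\to0.
$$
So the first two moments of the mixed terminal wealth converge to $(1-q)(M_0,s_0)+q(M_1,s_1)$, uniformly in $q$. Its mean is continuous in $q$. For small $h$, some $q$ therefore gives exactly the mean $M$. This proves feasibility.

Suppose now that $\pi^*$ has mean $M$ and minimal second moment $s^*$. Letting $h\to0$ shows that
$$
\frac{s^*-s_0}{M-M_0}\le\frac{s_1-s^*}{M_1-M}
$$
for all such $\pi^0,\pi^1$. Choose $2d$ between the supremum of the left side and the infimum of the right side. Then $\pi^*$ minimizes $\mathbb E(X_T-d)^2$ over all portfolios. Comparison with the zero portfolio gives $d>xe^{r_1T}>0$.

**Step 3: an optimal wealth cannot overshoot.** Let $X$ be the wealth of $\pi^*$. Condition on $\mathcal F_\tau$, on the event $\{\tau<T\}$. The continuation of $\pi^*$ is then a portfolio for (2.2) with horizon $T-\tau$, initial wealth $X_\tau$ and target $d$.

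This continuation is almost surely optimal. Otherwise some member of a fixed countable dense set of portfolios would do strictly better on an $\mathcal F_\tau$-event of positive probability. Switching to it on that event would improve on $\pi^*$.

By (3.1), the first two conditions in (N) hold with $\beta=0$. The price of $d$ at time $\tau$ is $de^{-r_1(T-\tau)}$. Theorem 3.1 therefore gives
$$
X_\tau\le de^{-r_1(T-\tau)}\quad\text{and}\quad X_T\le d\qquad\text{on }\{\tau<T\}.
$$
Up to time $\tau$, the portfolio $\pi^*$ agrees with an $\mathcal F^W$-predictable portfolio $\bar\pi$. Let $\bar X$ be its wealth in the market without the jump, with parameters $(\mu_0,\sigma_0)$. Then $X_\tau=\bar X_\tau+\bar\pi_\tau J$. By independence, the positive density of $\tau$ and the support of $J$,
$$
\bar\pi_t\le0,\qquad \bar X_t\le de^{-r_1(T-t)}\qquad \mathrm dt\otimes\mathrm d\mathbb P\text{-a.e.}
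$$
By continuity of $\bar X$, we get $X_T\le d$ almost surely. Since $\bar\pi\le0$, the drift of $\bar X$ is at most $r_1\bar X$. Hence
$$
\mathbb E[(d-X_T)\mathbf 1_{\{\tau>T\}}]\ge e^{-\lambda T}(d-xe^{r_1T})=:c_0>0.
$$

**Step 4: a contradiction.** Apply (6.1) to $\pi^*$, multiply by $X_T-d\le0$ and take expectations. The first term is at most $-(\mu_0-r_2)c_0h$, and the jump term is nonpositive.

The drift of $X$ over $I$, including the compensator of the jump, has norm $o(\sqrt h)$. The compensated jump is orthogonal to $W$. Therefore
$$
\mathbb E\Big[(X_T-d)\int_I\hat\pi\,\mathrm dW\Big]=\sigma_0\,\mathbb E\int_I\hat\pi\,\bar\pi\,\mathrm dt+o(h)\le o(h).
$$
For a small fixed $h$, it follows that $\mathbb E[(X_T-d)\Delta]\le-\frac12(\mu_0-r_2)c_0h$, uniformly in $\epsilon$. Since $\|\Delta\|^2\le Ch$, the portfolio $\pi^*+\epsilon\hat\pi$ has strictly smaller $\mathbb E(X_T-d)^2$ for small $\epsilon$. This contradicts Step 2. ∎

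## 7 Concluding Remarks

The existence result of [10] extends to every square integrable target whose price is at least the initial wealth. Beyond that range it can fail, even with constant coefficients and a smooth payoff. Under (N), the dual equation has a classical solution, so the obstruction lies in implementing the feedback. Theorem 3.3 measures this obstruction: the largest noise level at which an excess risk $\varepsilon$ can be achieved stably is of order $1/\ln(1/\varepsilon)$.

Three questions remain open here. We have not classified the exponents $\beta=a_1$ and $\beta=a_2$. The constants in the two exponents of Theorem 3.3 do not match. Finally, Theorem 3.5 uses $\mu<r_2$ after the jump, and it does not decide existence in jump models where the stock return always exceeds the borrowing rate.

## Appendix: Proof of Proposition 4.2

We first construct $g$ as a solution of
$$
g_s=L_-g+(L_+-L_-)g^+,\qquad g(z,0)=(L_+-L_-)(e^z+2\hat d)=A_1e^z-A_0. \tag{A.1}
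$$
Here $A_1=(\nu_+-\nu_-)\sigma(2+a_1+a_2)$ and $A_0=-2(\nu_+-\nu_-)m\hat d$. Both are positive by (4.3) and the definition of $\nu_\pm$.

**Approximation.** Choose a smooth $\Theta$ with $\Theta=0$ on $(-\infty,0]$, $0\le\Theta'\le1$, and $\Theta'=1$ on $[1,\infty)$. For $j\ge1$, put $\Theta_j(\eta)=\Theta(j\eta)/j$ and
$$
\Phi(\eta)=\tfrac12\nu_-^2\eta+\tfrac12(\nu_+^2-\nu_-^2)\Theta_j(\eta),\qquad
\Psi(\eta)=m\nu_-\eta+m(\nu_+-\nu_-)\Theta_j(\eta).
$$
Uniformly in $j$, we have $c\le\Phi'\le C$ and $|\Psi'|+|\Phi''\Psi|\le C$. Consider
$$
g_s=\Phi(g)_{zz}+(\Phi+\Psi)(g)_z+\Psi(g),\qquad g(z,0)=\frac{A_1e^z}{1+e^z/j}-A_0. \tag{A.2}
$$
This is a smooth, uniformly parabolic Cauchy problem. Its source has linear growth, and its datum has bounded derivatives of all orders. By [13, Theorem V.8.1] and Schauder estimates, it has a bounded smooth solution with bounded derivatives. All constants below are independent of $j$.

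**Spatial estimates.** The function $q=\Phi(g)_z$ solves
$$
q_s=\big(\Phi'q_z+(\Phi'+\Psi')q\big)_z+\Big(\Psi'+\frac{\Phi''\Psi}{\Phi'}\Big)q, \tag{A.3}
$$
with coefficients evaluated at $g$. By Aronson's theorem [1], the fundamental solution of a uniformly parabolic divergence-form equation with bounded coefficients lies between two Gaussian kernels. The constants depend only on $T$, the ellipticity and the coefficient bounds. Applied to (A.3), this yields
$$
0<g_z\le Ce^z\ \text{ on }\mathbb R,\qquad g_z\ge ce^z\ \text{ for }z\le\ln j. \tag{A.4}
$$
In particular, $g$ has a limit as $z\to-\infty$, uniformly in $s$. Passing to the limit in translates of (A.2) shows that this limit solves $\dot g=\Psi(g)$. It therefore equals $-A_0e^{m\nu_-s}$.

Consequently there is $\eta_0>0$ with the following property for large $j$. The function $g(\cdot,s)$ takes each value $\eta\in[-\eta_0,\eta_0]$ at exactly one point $G(\eta,s)$, and
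$$
|G|\le C,\qquad c\le G_\eta\le C.
$$
Next, integrate (A.2) over a space interval of length $|s-s_0|^{1/2}$ and over the times between $s$ and $s_0$. With (A.4), this gives, for $z$ in a fixed bounded set,
$$
|g(z,s)-g(z,s_0)|\le C|s-s_0|^{1/2},\qquad\text{and hence}\qquad |G(0,s)-G(0,s_0)|\le C|s-s_0|^{1/2}. \tag{A.5}
$$

**Speed of the free boundary.** In the variable $\eta$, equation (A.2) becomes
$$
G_s=-\big(\Phi'(\eta)/G_\eta\big)_\eta-(\Phi'+\Psi')(\eta)-\Psi(\eta)G_\eta.
$$
So $U=G_s$ solves
$$
U_s=\big(\Phi'(\eta)G_\eta^{-2}U_\eta\big)_\eta-\Psi(\eta)U_\eta.
$$
This equation is uniformly parabolic with bounded coefficients. Fix $s_0\in(0,T]$, and let $b=c\sqrt{s_0}$ with $c$ small. The local boundedness theorem for such equations [2] gives
$$
U(0,s_0)^2\le Cb^{-3}\int_{s_0-b^2}^{s_0}\int_{-b}^{b}U^2\,\mathrm d\eta\,\mathrm ds.
$$
By (A.2), $|U|\le C(1+|q_z|)$. By (A.5), the domain of integration corresponds to a subset of the box
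$$
|z-G(0,s_0)|\le Cb,\qquad s_0-b^2\le s\le s_0.
$$
Since $q$ is locally bounded, the energy inequality for (A.3) gives $\iint q_z^2\le Cb$ over this box. Hence
$$
|G_s(0,s_0)|\le Cs_0^{-1/2}. \tag{A.6}
$$

**Passage to the limit.** By (A.4) and (A.5), a subsequence converges locally uniformly to a distributional solution $g$ of (A.1). The limit satisfies $ce^z\le g_z\le Ce^z$. Its zero curve is the uniform limit of $G(0,\cdot)$, so it inherits (A.6).

Let $P_s$ be the Gaussian semigroup generated by $L_-$, and define
$$
f(\cdot,s)=P_s(e^z+2\hat d)+\int_0^sP_{s-t}\,g^+(\cdot,t)\,\mathrm dt.
$$
The source is continuous, and $g^++|\partial_zg^+|\le Ce^z$. Hence $f\in C^{2,1}(\mathbb R\times[0,T])$, it has the stated growth, and $f_s=L_-f+g^+$.

The operators $L_\pm$ commute. Therefore $w=(L_+-L_-)f-g$ is a continuous distributional solution of $w_s=L_-w$, with zero initial value and $|w|\le C(1+e^z)$. Uniqueness for the heat equation gives $w=0$. Thus $f_s=L_-f+(L_+f-L_-f)^+$, which is (4.4). ∎
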